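# Transaction costs turn one Choquet regularizer into another: exploratory mean–variance portfolio selection with proportional fees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a Choquet-regularized mean–variance investor should explore when every change of position is charged. Once the dependence between successive actions is optimized, a proportional fee transforms a Choquet regularizer into another one, whose distortion function we find explicitly. We then solve the exploratory mean–variance problem in closed form in the high-frequency limit, with a fee of the order of the time step. An asymptotically optimal policy trades to the edge of a randomly placed no-trade band. Exploration ceases at a finite critical fee if and only if the frictionless exploration distribution is bounded. Below that fee, the limiting value is accurate to first order in the time step. Above it, the classical order 2/3 returns. Exponential, Gaussian and uniform exploration are worked out as examples.

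## 1 INTRODUCTION

In reinforcement learning (RL), an agent gathers information by randomizing its actions. In a financial market, every change of action is a trade. An investor who draws a fresh portfolio on each date turns over a fixed fraction of the exploratory position each time, however close the dates are. Even very small fees can therefore change how much exploration is worthwhile and what form it should take.

Wang, Zariphopoulou and Zhou (2020) formulated continuous-time RL as an entropy-regularized control problem. Wang and Zhou (2020) solved the corresponding exploratory mean–variance (EMV) problem. Later work treats portfolio constraints (Chau, Nguyen and Nguyen, 2024; Li, Wang and Zhou, 2026) and sampling on a time grid (Jia, Ouyang and Zhang, 2025). Huang, Jia and Zhou (2024) deduct fees when evaluating learned strategies. Dai, Sun, Xu and Zhou (2024) use randomized stopping to learn the trading boundaries of Merton's problem with fees. To our knowledge, no explicit solution is available for an EMV problem in which the exploratory trades themselves are charged.

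Han, Wang and Zhou (2023) proposed measuring exploration by a Choquet regularizer $\Phi_h$, where $h$ is a concave distortion function. Guo, Han and Wang (2023), whose work is the closest to ours, solved the frictionless EMV problem with $\Phi_h$ and with $\log\Phi_h$. In their solution, $h'$ gives the shape of the exploration distribution. However, the value, the wealth dynamics and the cost of exploration depend on $h$ at most through $\|h'\|_2$.

This paper asks what becomes of a Choquet regularizer when exploration has to pay for its trades. We obtain three answers.

First, a fee $c$, measured in units of the exploration reward, replaces $\Phi_h$ by an explicit Choquet regularizer $\Phi_{h_c}$ (Theorem 3.1). Its norm is given by (Theorem 3.4)
$$\|h_c'\|_2^2=\int_0^1\!\!\int_0^1\big(h'(p)-h'(p')-2c\big)_+^2\,dp\,dp'.$$

Second, with time step $\Delta$ and fee rate $\gamma\Delta$, the solution of Guo, Han and Wang reappears as $\Delta\to0$, with $h_c$ in place of $h$ and with the target raised by the fees paid. The number $c$ solves a scalar equation. The exploration noise becomes a Markov chain with an explicit stationary law, and it is asymptotically unique (Theorem 4.3).

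Third, exploration stops at an explicit critical fee, which is finite exactly when $h'$ is bounded. The error of the limiting value is $O(\Delta)$ below this fee. Above it, the error has exact order $\Delta^{2/3}$, except in one degenerate market.

Several ingredients are classical. No-trade bands appear in Davis and Norman (1990) and, for the mean–variance criterion, in Dai, Xu and Zhou (2010). Trading on a signal under linear costs is studied by de Lataillade et al. (2012). For the exponent 2/3, see Janeček and Shreve (2004) and Rogers (2004). We complete the square as in Li and Ng (2000). Theorem 3.1 solves a weak transport problem in the sense of Gozlan et al. (2017). Its proof treats one level of the position at a time, an idea used for singular control by Guo and Tomecek (2008).

Section 2 sets up the problem. Section 3 computes the effective regularizer, and Section 4 solves the EMV problem and gives examples. Section 5 discusses the cost of exploration, including a partial result for $\log\Phi_h$. Section 6 concludes.

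## 2 FORMULATION OF PROBLEM

### 2.1 Choquet regularizers

Let $\mathcal M^2$ be the set of distributions on $\mathbb R$ with finite second moment, and let $Q_\Pi$ be the left quantile function of $\Pi$. Fix a continuous concave $h:[0,1]\to\mathbb R$ with $h(0)=h(1)=0$, whose right derivative satisfies $0<\|h'\|_2<\infty$. The Choquet regularizer and its quantile representation (Han, Wang and Zhou, 2023) are
$$\Phi_h(\Pi)=\int_{\mathbb R}h\big(\Pi((x,\infty))\big)\,dx=\int_0^1Q_\Pi(p)\,h'(1-p)\,dp.\tag{2.1}$$

Let $\xi,\xi'$ be independent copies of $h'(1-U)$, where $U$ is uniform on $(0,1)$. They have mean zero and variance $\|h'\|_2^2$. Denote their distribution function by $G$ and the length of their range by $L=h'(0+)-h'(1-)\in(0,\infty]$. If $L<\infty$, let $\bar\xi$ be the midpoint of the range. For $c\ge0$, put
$$\Gamma(c)=\mathbb E(\xi-\xi'-2c)_+^2,\qquad \tau(c)=\mathbb E\big(|\xi-\xi'|-2c\big)_+.\tag{2.2}$$
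Then $\Gamma$ is convex, $\Gamma(0)=\|h'\|_2^2$ and $\Gamma'=-2\tau$. Both $\Gamma(c)$ and $\tau(c)$ are positive if and only if $2c<L$.

### 2.2 EMV problem with transaction costs

The interest rate is $r$, and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dW_t)$ with $\sigma>0$ and Sharpe ratio $\rho=(\mu-r)/\sigma\ne0$. Let $\Delta=T/N$ and $t_k=k\Delta$. The discounted returns are $R_k=e^{-r\Delta}S_{t_k}/S_{t_{k-1}}-1$. Sums over $k$ run from $0$ to $N-1$ unless stated otherwise.

Let $(U_k)_{k\in\mathbb Z}$ be independent uniform variables, independent of $W$, and put $\xi_k=h'(1-U_k)$. Let $\mathcal F_k$ be generated by $R_1,\dots,R_k$ and $(U_j)_{j<k}$. At date $k$, the investor chooses an $\mathcal F_k$-measurable distribution $\Pi_k$ and holds the discounted amount $u_k=Q_{\Pi_k}(U_k)$ in the stock. We require $\mathbb Eu_k^2<\infty$.

Equivalently, $u_k$ is any square-integrable function of the past and of $U_k$ that is nondecreasing in $U_k$. These policies form a convex set, and (2.1) gives
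$$\Phi_h(\Pi_k)=\mathbb E[\xi_ku_k\mid\mathcal F_k].\tag{2.3}$$

Wealth before fees satisfies $X_0=x_0$ and $X_{k+1}=X_k+u_kR_{k+1}$. The position before trading is $u_0^-=0$ at date $0$ and $u_k^-=(1+R_k)u_{k-1}$ afterwards. The trade is $d_k=u_k-u_k^-$, and the total fee is $F=\kappa\sum_k|d_k|$. Given a target $z>x_0$ and an exploration weight $\lambda>0$, the problem is
$$V_\Delta=\inf\Big\{\operatorname{Var}X_N-\lambda\Delta\sum_k\mathbb E\Phi_h(\Pi_k)\ :\ \mathbb E[X_N-F]\ge z\Big\}.\tag{2.4}$$

Fees are charged against the expected return, as in Gârleanu and Pedersen (2013). We will show that optimal fees are asymptotically deterministic, so that $X_N-F$ and $X_N$ have the same limiting variance.

We take $\kappa=\gamma\Delta$ with $\gamma\ge0$ fixed, and let $\Delta\to0$. Remark 4.4 explains why this is the critical scale.

## 3 THE EFFECTIVE REGULARIZER

Suppose that two successive actions $u,u'$ have the same distribution $\Pi$. Independence gives the largest exploration reward, whereas $u'=u$ avoids all fees. To describe the best compromise, put $h_c(0)=h_c(1)=0$ and
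$$h_c(p)=p(1-p)\int_0^1\Big(h'(sp)-h'\big(1-s(1-p)\big)-2c\Big)_+ds,\qquad 0<p<1.\tag{3.1}$$

**Theorem 3.1.** *The function $h_c$ is continuous and concave, and $0\le h_c\le h$. For every $\Pi\in\mathcal M^2$,*
$$\max_{u\sim\Pi,\ u'\sim\Pi}\mathbb E\Big[\Phi_h\big(\operatorname{Law}(u'\mid u)\big)-c|u'-u|\Big]=\Phi_{h_c}(\Pi).\tag{3.2}$$
*One copula, depending only on $h$ and $c$, attains the maximum for all $\Pi$.*

*Proof.* For $0<p<1$ and $0\le\phi\le\min(p,1-p)$, let
$$\psi(p,\phi)=p\,h\Big(1-\frac\phi p\Big)+(1-p)\,h\Big(\frac{\phi}{1-p}\Big)-2c\phi.$$
The first two terms are perspectives of concave functions, so $\psi$ is jointly concave. Also $\psi(p,0)=0$ and $\psi(p,\phi)\le h(p)$.

Substitute $\phi=sp(1-p)$. The derivative in $s$ is, almost everywhere,
$$p(1-p)\big[h'(sp)-h'(1-s(1-p))-2c\big].$$
It is nonincreasing in $s$ and nonpositive for $s\ge1$. Hence $h_c(p)=\max_\phi\psi(p,\phi)$. This proves concavity and the bounds, and the bounds give continuity at the endpoints.

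Fix a coupling and a level $x$, and let $p=\mathbb P(u>x)$. Since the marginals agree,
$$\phi:=\mathbb P(u\le x<u')=\mathbb P(u'\le x<u).$$
Jensen's inequality on each of the events $\{u>x\}$ and $\{u\le x\}$ gives
$$\mathbb E\,h\big(\mathbb P(u'>x\mid u)\big)-2c\phi\le\psi(p,\phi)\le h_c(p).\tag{3.3}$$
Levels with $p\in\{0,1\}$ contribute zero. Since $\int2\phi\,dx=\mathbb E|u'-u|$, integration in $x$ proves "$\le$" in (3.2).

For attainment, consider the set
$$\mathcal D=\{(\alpha,\delta)\in(0,1)^2:\ h'(\alpha)-h'(1-\delta)>2c\}.$$
It is contained in $\{\alpha+\delta<1\}$ and is preserved when either coordinate is decreased. Let $s(p)$ be the supremum of those $s$ with $(sp,s(1-p))\in\mathcal D$, or zero if there are none. Then $\phi=s(p)p(1-p)$ maximizes $\psi(p,\cdot)$.

Put $\alpha(p)=s(p)p$ and $\delta(p)=s(p)(1-p)$. If $p_1<p_2$, a point on the ray of $p_1$ can be moved to the ray of $p_2$ by decreasing only its second coordinate. Thus $\alpha$ is nondecreasing. Symmetrically, $\delta$ is nonincreasing.

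For independent uniform variables $Z,U$, the events
$$E_p=\{U<\alpha(p)\}\cup\{Z<p,\ U<1-\delta(p)\}$$
therefore increase with $p$. Their probabilities are $(1-p)\alpha(p)+p(1-\delta(p))=p$. So $Z'=\inf\{p:E_p\text{ occurs}\}$ is uniform, and $\{Z'<p\}=E_p$ almost surely.

Take $u=Q_\Pi(1-Z)$ and $u'=Q_\Pi(1-Z')$. Then $\mathbb P(u'>x\mid u)$ equals $1-\delta(p)$ on $\{u>x\}$ and $\alpha(p)$ on its complement. Both inequalities in (3.3) are equalities. ∎

To handle nonstationary policies, we need a Bellman equation. It can be solved exactly because of the following identity. Write $P_I\theta$ for the point of a compact interval $I$ nearest to $\theta$.

**Lemma 3.2.** *For compact intervals $I,I'$ and $\theta\in\mathbb R$,*
$$\operatorname{dist}(P_I\theta,I')^2+\operatorname{dist}(P_{I'}\theta,I)^2=(P_I\theta-P_{I'}\theta)^2+\operatorname{dist}(I,I')^2.$$

*Proof.* Let $p=P_I\theta$ and $p'=P_{I'}\theta$. If $p=p'$, all terms vanish. Otherwise we may assume $p<p'$, so that $\theta<p'$ or $\theta>p$. In the first case, $p'$ is the left endpoint of $I'$. Hence $\operatorname{dist}(p,I')=p'-p$. Since $I$ contains a point to the left of $p'$, we also have $\operatorname{dist}(p',I)=\operatorname{dist}(I,I')$. The second case is the mirror image. ∎

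Now let $I=[\xi-c,\xi+c]$, and define
$$H(\theta)=\tfrac12\mathbb E\operatorname{dist}(\theta,I)^2,\qquad m(\theta)=H'(\theta)=\mathbb E(\theta-c-\xi)_+-\mathbb E(\xi-c-\theta)_+.\tag{3.4}$$
The function $m$ is nondecreasing and 1-Lipschitz, with $m'(\theta)=\mathbb P(|\xi-\theta|>c)$ almost everywhere. Moreover, $m(\theta)=\theta-\mathbb EP_I\theta$, so $|m(\theta)-\theta|\le c$ and $m$ maps onto $\mathbb R$.

If $2c<L$, then
$$\varepsilon_c:=\inf_\theta\mathbb P(|\xi-\theta|>c)>0.$$
Indeed, $\xi$ gives positive mass to two half-lines more than $2c$ apart, and an interval of length $2c$ misses one of them.

Let $H^*(y)=\sup_\theta\{\theta y-H(\theta)\}$ and $v(y)=H^*(y)-H^*(0)-y^2/2$.

**Proposition 3.3.** *For $y\in\mathbb R$, let $\hat y$ be the projection of $y$ on $[m(\xi-c),m(\xi+c)]$, and put*
$$\ell(y')=\tfrac12y'^2-\xi y'+c|y'-y|+v(y').$$
*Then $|\hat y|\le|\xi|+2c$, and*
$$\ell(y')\ge\ell(\hat y)+\tfrac12(y'-\hat y)^2\quad\text{for all }y',\qquad \mathbb E\,\ell(\hat y)=v(y)-\tfrac12\Gamma(c).\tag{3.5}$$
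*The function $v$ is convex and $c$-Lipschitz. If $2c<L$, it is differentiable and $v'$ is $\varepsilon_c^{-1}$-Lipschitz.*

*Proof.* Choose $\theta_0$ with $m(\theta_0)=y$, and let $\theta_1=P_I\theta_0$. Since $m$ is monotone, $\hat y=m(\theta_1)$, which gives the bound on $\hat y$.

Test the supremum defining $H^*(y')$ at $\theta_1+y'-\hat y$. As $m$ is 1-Lipschitz, we get
$$H^*(y')\ge\theta_1y'-H(\theta_1)+\tfrac12(y'-\hat y)^2.$$
We also have $c|y'-y|\ge(\xi-\theta_1)(y'-y)$. Both inequalities are equalities at $y'=\hat y$. For the second, note that $\hat y>y$ forces $\theta_1=\xi-c$, while $\hat y<y$ forces $\theta_1=\xi+c$. Adding them proves the first part of (3.5), together with
$$\ell(\hat y)=(\theta_1-\xi)y-H(\theta_1)-H^*(0).$$

We have $\mathbb E\theta_1=\theta_0-y$ and $\operatorname{Var}\theta_1=2H(\theta_0)-y^2$. Apply Lemma 3.2 at $\theta_0$, with $I'$ an independent copy of $I$, and take expectations:
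$$4\,\mathbb EH(\theta_1)=2\big(2H(\theta_0)-y^2\big)+2\Gamma(c).$$
It follows that
$$\mathbb E\ell(\hat y)=\theta_0y-H(\theta_0)-H^*(0)-\tfrac12y^2-\tfrac12\Gamma(c)=v(y)-\tfrac12\Gamma(c).$$

For each $\xi$, the function $\ell(y')$ is jointly convex in $(y,y')$ and $c$-Lipschitz in $y$. Its minimum over $y'$ is therefore convex and $c$-Lipschitz in $y$, and (3.5) passes these properties to $v$. If $2c<L$, then $v'(y)=m^{-1}(y)-y$ and $\varepsilon_c\le m'\le1$, which gives the last assertion. ∎

We next construct the stationary exploration noise. Let $I_k=[\xi_k-c,\xi_k+c]$, and consider
$$\theta_k=P_{I_k}\theta_{k-1},\qquad \eta_k=m(\theta_k),\qquad k\in\mathbb Z.\tag{3.6}$$
If $2c<L$, two consecutive intervals are disjoint with positive probability. On that event, $P_{I_k}\circ P_{I_{k-1}}$ is constant. Hence (3.6) has a unique solution, and $\theta_k$ is a fixed function of $(\xi_k,\xi_{k-1},\dots)$. In particular, the solution is stationary and ergodic. If $2c\ge L$, we take $\theta_k=\bar\xi$, so that $\eta_k=0$.

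**Theorem 3.4.** *The quantile function of $\eta_k$ is $h_c'(1-p)$ almost everywhere, and*
$$\mathbb E\eta_k=0,\qquad \mathbb E\eta_k^2=\|h_c'\|_2^2=\Gamma(c),\qquad \mathbb E|\eta_k-\eta_{k-1}|=\tau(c).$$
*In particular, $h_c=0$ if and only if $2c\ge L$. If $2c<L$, then*
$$\pi(x):=\mathbb P(\theta_k\le x)=\frac{G(x-c)}{G(x-c)+1-G(x+c)}.\tag{3.7}$$

*Proof.* First, $h_c'\in L^2$. Indeed, if $Q$ is $h_c'(1-\cdot)$ truncated at $\pm n$, then $h_c\le h$ and (2.1) give $\|Q\|_2^2\le\|h'\|_2\|Q\|_2$.

Let $u,u'\sim\Pi\in\mathcal M^2$. Realize $u'$ as its conditional quantile function given $u$, evaluated at an independent uniform variable. In (3.5) the terms $\mathbb Ev(u)$ and $\mathbb Ev(u')$ cancel, and we get
$$\mathbb E\big[\Phi_h(\operatorname{Law}(u'\mid u))-c|u'-u|-\tfrac12u'^2\big]\le\tfrac12\Gamma(c).$$
Equality holds for $(\eta_0,\eta_1)$. By Theorem 3.1, the law of $\eta_0$ therefore maximizes
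$$\Phi_{h_c}(\Pi)-\tfrac12\int y^2\,\Pi(dy)=\tfrac12\|h_c'\|_2^2-\tfrac12\int_0^1\big(Q_\Pi(p)-h_c'(1-p)\big)^2dp,$$
and the maximum is $\Gamma(c)/2$. This identifies the quantile function and the first two moments.

The formula for $\mathbb E|\eta_k-\eta_{k-1}|$ is trivial if $2c\ge L$, so let $2c<L$. By (3.6),
$$\pi(x)=G(x-c)+\big(G(x+c)-G(x-c)\big)\pi(x),$$
which is (3.7). The denominator in (3.7) equals $m'(x)$ almost everywhere. The chain $\theta$ crosses $x$ in each direction with probability $\pi(x)(1-G(x+c))$. Thus
$$\mathbb E|\eta_1-\eta_0|=2\int m'(x)\pi(x)\big(1-G(x+c)\big)dx=2\int G(x-c)\big(1-G(x+c)\big)dx=\tau(c).\qquad∎$$

## 4 SOLVING THE EMV PROBLEM

Put
$$K=e^{\rho^2T}-1,\qquad A=\frac{K}{2\rho^2\sigma^2},\qquad \mathcal T=\Delta\sum_k\mathbb E|d_k|.$$
For $w\in\mathbb R$ and $c\ge0$, we first minimize
$$J(u;w,c)=\mathbb E(X_N-w)^2+\lambda c\,\mathcal T-\lambda\Delta\sum_k\mathbb E\Phi_h(\Pi_k).$$
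The candidate limit is
$$J^*(w,c)=(x_0-w)^2e^{-\rho^2T}-\tfrac12\lambda^2A\,\Gamma(c).$$
Throughout, $\Delta$ is sufficiently small, and $C$ denotes constants independent of $\Delta$ and of the policy.

Let $b_1=\mathbb ER_1=\rho\sigma\Delta+O(\Delta^2)$ and $b_2=\mathbb ER_1^2=\sigma^2\Delta+O(\Delta^2)$. Define
$$\vartheta=\frac{b_1}{b_2},\qquad q=1-\frac{b_1^2}{b_2},\qquad a_k=\frac{2b_2}{\Delta}\,q^{N-1-k}.$$
Up to errors $O(\Delta)$, we have $\vartheta=\rho/\sigma$, $q^N=e^{-\rho^2T}$, $a_k=2\sigma^2e^{-\rho^2(T-t_k)}$ and $\Delta\sum_ka_k^{-1}=A$.

The deviations from the classical strategy after and before trading are
$$y_k=u_k+\vartheta(X_k-w),\qquad y_k^-=u_k^-+\vartheta(X_k-w).$$
The correspondence between $u$ and $y$ is affine and bijective, and it preserves monotonicity in $U_k$. Write $\|y\|^2=\Delta\sum_k\mathbb Ey_k^2$. Direct expansion gives
$$\mathbb E(X_{k+1}-w)^i=q\,\mathbb E(X_k-w)^i+b_i\,\mathbb Ey_k^i,\qquad i=1,2,\tag{4.1}$$
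$$d_k=y_k-y_k^-,\qquad y_{k+1}^-=y_k+(1+\vartheta)(X_{k+1}-X_k).\tag{4.2}$$
In particular,
$$\max_k\mathbb E(X_k-w)^2+\Delta\sum_k\mathbb Eu_k^2\le C\big((x_0-w)^2+\|y\|^2\big).\tag{4.3}$$
Set $e_k=a_ky_k/\lambda$ and $e_k^-=a_ky_k^-/\lambda$. By (2.3) and (4.1),
$$J=q^N(x_0-w)^2+\lambda^2\Delta\sum_k\frac1{a_k}\,\mathbb E\Big[\tfrac12e_k^2-\xi_ke_k+c|e_k-e_k^-|\Big].\tag{4.4}$$

Proposition 3.3 now suggests the *band policy*, in which $u_k$ is the point nearest to $u_k^-$ in the interval
$$-\vartheta(X_k-w)+\frac{\lambda}{a_k}\big[m(\xi_k-c),\ m(\xi_k+c)\big].\tag{4.5}$$
It is admissible because both endpoints are square-integrable and nondecreasing in $U_k$.

**Proposition 4.1.** *Let $B=1+(x_0-w)^2$. The following bounds hold uniformly for $w\in\mathbb R$ and $c$ in bounded sets.*

*(a) Every policy satisfies $J\ge J^*-CB\Delta$.*

*(b) The band policy satisfies $J\le J^*+CB\sqrt\Delta$. If $2c<L$, it satisfies $J\le J^*+CB\Delta/\varepsilon_c$.*

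*Proof.* Define
$$g_k=\mathbb E\Big[\tfrac12e_k^2-\xi_ke_k+c|e_k-e_k^-|+v(e_k)-v(e_k^-)\Big]+\tfrac12\Gamma(c).$$
Apply Proposition 3.3 conditionally on $\mathcal F_k$, with $y=e_k^-$. It shows that $g_k\ge0$, that $\mathbb Ey_k^2\le C(1+g_k)$, and that $g_k=0$ for the band policy. With $\Lambda=\lambda^2\Delta\sum_kg_k/a_k$, (4.3) gives
$$\|y\|^2+\Delta\sum_k\mathbb Eu_k^2\le C(B+\Lambda).\tag{4.6}$$

Let $v_k(y)=\lambda^2a_k^{-1}v(a_ky/\lambda)$. These functions are convex, $\lambda c$-Lipschitz and zero at the origin. They satisfy $|v_{k+1}(y)-v_k(y)|\le C\Delta|y|$. Rearranging (4.4), we obtain
$$J=J^*+O(B\Delta)+\Lambda+\Delta v_0(y_0^-)-\Delta\,\mathbb Ev_{N-1}(y_{N-1})+\Delta\sum_{k=0}^{N-2}r_k,$$
where $r_k=\mathbb E[v_{k+1}(y_{k+1}^-)-v_k(y_k)]$. The two boundary terms are together bounded in absolute value by
$$C\Delta\big(B+\sqrt{g_{N-1}}\big)\le CB\Delta+\Lambda/2.$$

By (4.2), $y_{k+1}^-=y_k+(1+\vartheta)u_kR_{k+1}$, and $R_{k+1}$ is independent of $(y_k,u_k)$. Jensen's inequality gives the lower bound, and the Lipschitz property the upper bound, in
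$$-C\Delta\,\mathbb E\big(|y_k|+|u_k|\big)\le r_k\le C\sqrt\Delta\,\mathbb E\big(|y_k|+|u_k|\big).$$
If $2c<L$, the Lipschitz bound on $v'$ improves the upper bound to
$$r_k\le C\Delta\,\mathbb E\big(|y_k|+|u_k|+u_k^2/\varepsilon_c\big).$$
By (4.6), $J\ge J^*-CB\Delta+(\frac12-C\Delta)\Lambda$, which proves (a). For the band policy $\Lambda=0$, and the upper bounds on $r_k$ prove (b). ∎

**Proposition 4.2.** *Let $(w,c)$ range over a compact subset of $\{w\ne x_0,\ 2c>L\}$. Then $\inf_uJ\le J^*+C\Delta^{2/3}$. If $\rho\ne-\sigma$, then also $\inf_uJ\ge J^*+\Delta^{2/3}/C$.*

*Proof.* Here $\Gamma(c)=0$. For the upper bound, let $n=\lceil\Delta^{-1/3}\rceil$. Use the nonrandomized policy that resets $y_j$ to zero when $n$ divides $j$ and does not trade otherwise. For such $j$ and for $j<k\le j+n$,
$$y_k^-=-(1+\vartheta)\vartheta(X_j-w)\Big(\prod_{i=j+1}^k(1+R_i)-1\Big).$$
By (4.3), $\mathbb E(y_k^-)^2\le Cn\Delta(1+\|y\|^2)$. Since $y_k\in\{0,y_k^-\}$, it follows that $\|y\|^2\le Cn\Delta$ and $\mathcal T\le C\Delta+C\sqrt{n\Delta}/n$. Both are $O(\Delta^{2/3})$.

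For the lower bound, let $\delta$ denote small positive constants. We have $\mathbb E\xi_ky_k=\mathbb E\xi_kd_k$ and
$$c|d_k|-\xi_kd_k\ge(c-L/2)|d_k|-\bar\xi d_k.$$
By (4.2), $\sum_kd_k=y_{N-1}-y_0^--(1+\vartheta)(X_{N-1}-x_0)$. Hence $\Delta|\sum_k\mathbb Ed_k|\le C\Delta+C\sqrt\Delta\,\|y\|$, and (4.4) yields
$$J-J^*\ge\delta\big(\|y\|^2+\mathcal T\big)-C\Delta.\tag{4.7}$$

Let $X^0$ be the wealth for $y\equiv0$. Then $X_k^0-w=(x_0-w)Y_k$, where $Y_k=\prod_{i\le k}(1-\vartheta R_i)$. The process $X-X^0$ obeys the same recursion as $X-w$ and starts at zero. So (4.1) gives $\mathbb E(X_k-X_k^0)^2\le C\|y\|^2$.

Next, $Y_n-1=-\vartheta\sum_{i\le n}Y_{i-1}R_i$ and $\mathbb E(Y_i-1)^2=1-q^i$. Also $R_i=\sigma(W_{t_i}-W_{t_{i-1}})+O(\Delta)$ in $L^2$. These facts give $Y_n-1=-\rho W_{n\Delta}+O(n\Delta)$ in $L^2$. Since $\mathbb E|Y_j|\ge q^N$, independence shows that, whenever $n\Delta$ is small,
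$$\mathbb E|X_{j+n}-X_j|\ge\delta\sqrt{n\Delta}-C\|y\|.$$

By (4.2),
$$\sum_{k=j+1}^{j+n}|d_k|\ge|1+\vartheta|\,|X_{j+n}-X_j|-|y_j|-|y_{j+n}|.$$
The factor $|1+\vartheta|$ stays away from zero because $\rho\ne-\sigma$. Taking expectations and summing over $j$ gives $n\mathcal T\ge\delta\sqrt{n\Delta}-C\|y\|$. Therefore
$$\|y\|^2+\mathcal T\ge\delta\sqrt{\Delta/n}-C/n^2.$$
Take $n=\lceil M\Delta^{-1/3}\rceil$ with $M$ a large constant, and apply (4.7). ∎

We can now restore the constraint. Since $\tau$ is continuous and nonincreasing, the equation
$$K\beta=z-x_0+\gamma\lambda A\,\tau(2\gamma\beta/\lambda)\tag{4.8}$$
has a unique positive root $\beta$. For the rest of this section, put
$$c=\frac{2\gamma\beta}{\lambda},\qquad w=x_0+\beta e^{\rho^2T},\qquad f=\gamma\lambda A\,\tau(c),\qquad \gamma^*=\frac{\lambda LK}{4(z-x_0)}.$$

**Theorem 4.3.** *(a) The value of (2.4) satisfies $V_\Delta=V+O(\sqrt\Delta)$, where*
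$$V=2\beta(z-x_0)-K\beta^2-\frac{\lambda^2\,\Gamma(c)}{4\rho^2\sigma^2}\big(e^{\rho^2T}-1\big).$$

*(b) If $\gamma<\gamma^*$, then $h_c\ne0$ and $V_\Delta=V+O(\Delta)$. If $\gamma\ge\gamma^*$, then $h_c=0$ and $V=(z-x_0)^2/K$. If $\gamma>\gamma^*$ and $\rho\ne-\sigma$, then*
$$\Delta^{2/3}/C\le V_\Delta-V\le C\Delta^{2/3}.$$

*(c) Under the band policy (4.5), $\mathbb E[X_N-F]\to z$ and the objective in (2.4) tends to $V$. This policy, and every family of feasible policies whose objective tends to $V$, satisfies*
$$\Delta\sum_k\mathbb E\Big(u_k+\frac\rho\sigma(X_k-w)-\frac{\lambda e^{\rho^2(T-t_k)}}{2\sigma^2}\,\eta_k\Big)^2\longrightarrow0,\tag{4.9}$$
*where $\eta$ is the chain (3.6). Moreover, $F\to f$ in $L^2$, and both $\operatorname{Var}X_N$ and $\operatorname{Var}(X_N-F)$ tend to*
$$\frac{(z-x_0+f)^2}{e^{\rho^2T}-1}+\frac{\lambda^2\,\Gamma(c)}{4\rho^2\sigma^2}\big(e^{\rho^2T}-1\big).\tag{4.10}$$

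*Proof.* For $\beta'\ge0$, let $D_\Delta(\beta')$ be the infimum over all policies of the objective in (2.4) minus $2\beta'(\mathbb E[X_N-F]-z)$. We use the identity
$$\operatorname{Var}X-2\beta'\,\mathbb EX=\min_{w'}\big\{\mathbb E(X-w')^2+\beta'^2-2\beta'w'\big\},\tag{4.11}$$
in which the minimum is attained at $w'=\mathbb EX+\beta'$. It gives
$$D_\Delta(\beta')=\inf_{w'}\inf_u\big\{J(u;w',2\gamma\beta'/\lambda)+\beta'^2-2\beta'(w'-z)\big\}.$$
If $J$ is replaced by $J^*$, the minimum is attained at $w'=x_0+\beta'e^{\rho^2T}$ and equals
$$D(\beta')=2\beta'(z-x_0)-K\beta'^2-\tfrac12\lambda^2A\,\Gamma(2\gamma\beta'/\lambda).$$
By Proposition 4.1, $-C\Delta\le D_\Delta-D\le C\sqrt\Delta$ on bounded sets. The function $D$ is strictly concave, and (4.8) says that $D'(\beta)=0$. Its maximum is thus $V$.

Problem (2.4) is convex by (2.3), and it is bounded below by $D_\Delta(0)$. It is also strictly feasible, since a buy-and-hold policy has
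$$\mathbb E[X_N-F]=x_0+u_0(e^{\rho\sigma T}-1)-\kappa|u_0|.$$
For a convex problem with finite value and a strictly feasible point, the value equals the maximum of the Lagrange dual function (Luenberger, 1969, Section 8.6). Hence $V_\Delta=D_\Delta(\beta_\Delta)$ for a maximizer $\beta_\Delta$ of $D_\Delta$. The concave functions $D_\Delta$ converge to $D$, so $\beta_\Delta\to\beta$. Part (a) follows from
$$D_\Delta(\beta)-D(\beta)\le V_\Delta-V\le D_\Delta(\beta_\Delta)-D(\beta_\Delta).\tag{4.12}$$

For (b), let $\beta_0=(z-x_0)/K$. The condition $\gamma\ge\gamma^*$ is equivalent to $\tau(2\gamma\beta_0/\lambda)=0$. In that case $\beta=\beta_0$, $h_c=0$ and $V=K\beta_0^2$.

If $\gamma<\gamma^*$, then $\beta>\beta_0$, so $\tau(c)>0$ and $2c<L$. The sharper bound in Proposition 4.1(b) then holds uniformly for $\beta'$ near $\beta$, and (4.12) gives the rate $O(\Delta)$.

If $\gamma>\gamma^*$, then $2c>L$. By Proposition 4.1, the infimum defining $D_\Delta(\beta)$ can be restricted to a small neighbourhood of $w\ne x_0$. Proposition 4.2 now bounds both sides of (4.12).

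For (c), take feasible policies whose objective tends to $V$, and put $w_\Delta=\mathbb EX_N+\beta$. By feasibility, (4.11) and Proposition 4.1(a), the objective is at least
$$J(u;w_\Delta,c)+\beta^2-2\beta(w_\Delta-z)\ge V+e^{-\rho^2T}(w_\Delta-w)^2-C\Delta\big(1+(x_0-w_\Delta)^2\big).$$
Thus $w_\Delta\to w$ and $J(u;w,c)\to J^*(w,c)$. The latter convergence also holds for the band policy, and it is all that we use below.

Let $\bar u$ be the admissible policy with deviations $\bar y_k=\lambda\eta_k/a_k$. By (4.2) and (4.3), it has $\bar e_k^-=\eta_{k-1}+O(\sqrt\Delta)$ in $L^2$ for $k\ge1$. Stationarity, (3.5) and (4.4) give $J(\bar u;w,c)\to J^*(w,c)$. By (4.4),
$$J\Big(\frac{u+\bar u}2\Big)\le\frac{J(u)+J(\bar u)}2-\frac\Delta8\sum_ka_k\,\mathbb E(y_k-\bar y_k)^2.$$
Proposition 4.1(a) therefore forces $\|y-\bar y\|\to0$, which gives (4.9).

Using (4.2) and (4.3) again, we find
$$F=\gamma\lambda\Delta\sum_ka_k^{-1}|\eta_k-\eta_{k-1}|+o(1)\quad\text{in }L^2.$$
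Approximate the weights by a step function of time and apply the mean ergodic theorem. With Theorem 3.4, this gives $F\to f$ in $L^2$.

Finally, (4.1) and Theorem 3.4 give
$$\mathbb EX_N\to w-\beta=x_0+K\beta=z+f,\qquad \mathbb E(X_N-w)^2\to\beta^2e^{\rho^2T}+\tfrac12\lambda^2A\,\Gamma(c).$$
These limits prove (4.10) and $\mathbb E[X_N-F]\to z$. The objective equals $J-2\beta\,\mathbb EF-(\mathbb EX_N-w)^2$, which tends to $J^*-2\beta f-\beta^2=V$. ∎

For $\gamma=0$ we have $\eta_k=\xi_k$, and the theorem reduces to the solution of Guo, Han and Wang (2023). For $\gamma>0$, the position is still centred on the classical feedback rule, and the scale of exploration still decays at rate $\rho^2$. However, the target is raised by $f$, the noise has quantile function $h_c'(1-p)$, and successive draws are in general dependent.

Part (b) has a simple interpretation. An investor who explores already trades on a positive fraction of the dates, and rebalancing can be netted against those trades. The usual loss of order $\kappa^{2/3}$ appears only after exploration has stopped. In the excluded case $\rho=-\sigma$, the classical strategy is buy-and-hold.

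**Remark 4.4.** The value $V_\Delta$ is nondecreasing in $\kappa$. Moreover, $V$ is continuous at $\gamma=0$, and $V\ge D(\beta_0)\to(z-x_0)^2/K$ as $\gamma\to\infty$. Hence fees with $\kappa/\Delta\to0$ have no limiting effect, while fees with $\kappa/\Delta\to\infty$ leave no gain from exploration.

**Example 4.5.** (i) Let $h(p)=-p\log p$, so that $\xi$ is a centred exponential variable. Then (3.1) and (2.2) give
$$h_c(p)=p\log\Big(1+e^{-2c}\,\frac{1-p}{p}\Big),\qquad \Gamma(c)=\tau(c)=e^{-2c}.$$
Exploration never stops.

(ii) Let $\xi$ be standard normal, with tail function $\bar G=1-G$. Then
$$\Gamma(c)=2(1+2c^2)\,\bar G(\sqrt2c)-\frac{2c}{\sqrt\pi}e^{-c^2}.$$
As $c\to\infty$, we have $\bar G(c+x/c)/\bar G(c)\to e^{-x}$ locally uniformly. By (3.4) and (3.7),
$$\frac{c\,m(x/c)}{2\bar G(c)}\to\sinh x,\qquad \mathbb P(\theta_k\le x/c)\to\frac{1+\tanh x}{2}.$$
Hence $c\eta_k/(\sqrt2\,\bar G(c))$ has limiting distribution function $\frac12\big(1+y/\sqrt{2+y^2}\big)$. Large fees turn Gaussian exploration into Student's $t$ exploration with two degrees of freedom.

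(iii) Let $h(p)=p-p^2$, so that $\xi$ is uniform on $[-1,1]$. Then
$$h_c=(1-c)_+^2\,h,\qquad \Gamma(c)=\tfrac13(1-c)_+^4,\qquad \tau(c)=\tfrac23(1-c)_+^3.$$
For $c<1$, the noise keeps its previous value with probability $c$. Otherwise it is redrawn uniformly from $[-(1-c)^2,(1-c)^2]$. Thus the "sticky actions" rule, used by Machado et al. (2018) to randomize test environments, arises here as optimal exploration.

Take $T=1$, $\Delta=1/252$, $\lambda=0.01$, $z-x_0=0.4$, $r=0.02$, $\mu=0.3$ and $\sigma=0.2$, which is one of the settings of Guo, Han and Wang. The limiting formula puts the critical fee $\gamma^*\Delta$ at about 3 basis points.

## 5 THE COST OF EXPLORATION

The cost of exploration is the excess of (4.10) over the classical variance $(z-x_0)^2/K$. It has two sources: the noise itself, and the extra risk needed to earn the fees.

**Remark 5.1.** Without fees, this cost is independent of the target and depends on $h$ only through $\|h'\|_2$. Neither property survives. Equation (4.8) can be written as
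$$c=\frac{2\gamma(z-x_0)}{\lambda K}+\frac{\gamma^2}{\rho^2\sigma^2}\,\tau(c).$$
So $c$ increases with both $z$ and $\gamma$, and a more ambitious investor explores less. Furthermore, $\Gamma''(c)=4\,\mathbb P(|\xi-\xi'|>2c)$ almost everywhere. Two regularizers therefore give the same $J^*$ for all $c$ exactly when they give the same law of $|\xi-\xi'|$.

**Remark 5.2.** The frictionless optimal policy has $e_k=\xi_k$. By (4.4), its limiting value is $J^*$ with $\Gamma(c)$ replaced by the tangent line $\Gamma(0)-2c\,\tau(0)$. For the uniform regularizer, this policy is worse than not exploring as soon as $c>1/4$. Optimal exploration remains worthwhile until $c=1$.

We have no closed form for the logarithmic regularizer, but its cost obeys a general identity. Fix $w$ and a fee weight $\nu\ge0$, and let
$$\widehat J=\mathbb E(X_N-w)^2+\nu\,\mathcal T-\lambda\Delta\sum_k\mathbb E\log\Phi_h(\Pi_k),\qquad \mathcal V=\frac\Delta2\sum_ka_k\,\mathbb Ey_k^2.$$
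By (4.1), $\mathcal V$ is the excess of $\mathbb E(X_N-w)^2$ over its classical minimum.

**Proposition 5.3.** *For any family of policies with $\widehat J-\inf\widehat J\to0$, we have $\liminf\mathcal V>0$ and*
$$2\mathcal V+\nu\,\mathcal T\longrightarrow\lambda T.$$

*Proof.* By (4.2) and (4.3), with $y_{-1}=0$,
$$\mathcal T=\Delta\sum_k\mathbb E|y_k-y_{k-1}|+O\big(\sqrt\Delta\,(1+\|y\|)\big).$$
The policy $y_k=\xi_k$ shows that $\inf\widehat J\le C$. By (2.3) and the Jensen and Cauchy–Schwarz inequalities, $\Delta\sum_k\mathbb E\log\Phi_h(\Pi_k)\le T\log(C\|y\|)$. Along the given family, $\|y\|$ is therefore bounded above and away from zero, and $\mathcal T$ is bounded.

For fixed $\alpha>0$, replacing $y$ by $\alpha y$ changes $\widehat J$ by
$$(\alpha^2-1)\mathcal V+(\alpha-1)\nu\,\mathcal T-\lambda T\log\alpha+O(\sqrt\Delta).$$
This change is at least $-o(1)$. Along any subsequence on which $\mathcal V$ and $\mathcal T$ converge, the limiting expression is thus minimized at $\alpha=1$. Differentiating there proves the identity. ∎

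Under $\log\Phi_h$, therefore, exploration never stops. Its total cost $\mathcal V+\nu\mathcal T$ is asymptotically $\lambda T/2+\nu\mathcal T/2$. It lies between the frictionless cost $\lambda T/2$ and twice that amount, whatever the fee.

## 6 CONCLUSION

A proportional fee maps a Choquet regularizer to another one, through the explicit transformation $h\mapsto h_c$. This gives a closed-form high-frequency solution of the EMV problem with fees, in which the shape of $h$ determines both the value of exploration and the fee at which it stops.

Two questions are left open. The first is to find the optimal policy for $\log\Phi_h$, where the effective exploration weight depends on the current position. The second is to minimize the variance of $X_N-F$ itself over all policies. That problem differs from (2.4), because an investor could then lower the variance by deliberately paying fees when wealth is high.
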